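# Sampling Control Can Fail on a Convergent Gradient Iteration: A Sharp Threshold for Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers fixed-stepsize gradient iterations in which simulation noise is removed by increasing the sample size $L_n$. Convergence theorems for such *sampling-controlled* iterations assume that the deterministic iteration both converges and is stable under perturbations. We ask whether stability can be dropped, if necessary at the price of faster sampling. For stepsize $a$ and $\mu$-strongly convex objectives with $\Lambda$-Lipschitz gradient, in dimension at least three, the answer is decided by $\rho=(1-a\mu)(a\Lambda-1)$.

If $\rho>1$, we construct one objective on which the deterministic iteration converges linearly from every starting point, while under Gaussian noise the sampling-controlled iteration converges with probability zero. With direct gradient estimates this holds for every nondecreasing $L_n$, however fast it grows. With divided differences of width $c_n$ it holds whenever $L_nc_n^2$ is nondecreasing and $c_n=O(L_n^{-1/4})$.

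If $\rho\le1$, the stability assumption is redundant. Given deterministic convergence from every starting point, uniform exponential moments and bounded iterates, the conditions $c_n\to0$ and $L_nc_n^2/\log n\to\infty$ suffice. For this class the assumption is therefore redundant at all stepsizes exactly when $\Lambda/\mu\le3+2\sqrt2$.

## 1 Introduction

An optimization algorithm driven by simulation output needs some way of removing noise. The Kiefer-Wolfowitz algorithm [7] decreases the stepsize. *Sampling control*, studied by Dupuis and Simha [3], keeps the stepsize of a deterministic algorithm fixed and increases the number of samples per iteration. Simha [16] gave a single-variable, gradient-free version, with the convergence condition $L_nc_n^2/\log n\to\infty$ on the sample size $L_n$ and the difference width $c_n\to0$.

The appeal of the method is that one starts from a deterministic iteration that is already known to converge. The theorems in [3, 16] require more than this. Their stability assumption (A2 in [16]) asks that all starting points in the domain come close to the optimum after a common number of steps, even under small perturbations. This is automatic when the iteration is a contraction, and can be hard to verify otherwise. One might hope that it follows from convergence, or that enough sampling can replace it.

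In this paper we find the exact limit of both hopes for strongly convex objectives with Lipschitz gradient in dimension at least three. In the notation of the abstract, the iteration is a contraction when $a\Lambda<2$, so the question concerns larger stepsizes.

- When $\rho>1$, no lower bound on the growth of $L_n$ or $L_nc_n^2$ can replace stability (Theorem 1).
- When $\rho\le1$, stability need not be assumed, and the logarithmic condition suffices for bounded iterates and light-tailed noise (Theorem 2).

Our example is not twice differentiable, whereas [16] assumes a bounded second derivative. Some such irregularity is needed: Theorem 2 also rules out examples that are $C^2$ near the optimum and satisfy a growth condition that ours satisfies.

Related work comes from several areas. Sampling rates for recursions with known contraction properties are studied in [12]. Unstable equilibria that attract every orbit are classical for planar differential equations (see Vinograd's example in [6]), and Sedaghat [15] showed that continuous maps of the line have none. Large-stepsize gradient descent can have attracting cycles on convex problems [11], but then the deterministic iteration already fails. Non-convergence theorems such as Pemantle's [13] rest on linear instability and prescribed rates of decrease. We know of no earlier strongly convex example with global deterministic convergence that defeats arbitrarily fast sampling.

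We borrow several ideas. Goujaud, Taylor and Dieuleveut [5] built heavy-ball counterexamples from a quadratic and the squared distance to a convex set. An oscillation that grows and then shuts itself off resembles the self-stabilization of [2]. Our Lyapunov function extends the two-step energies of [10, 14] by a geometric average of gradients, in the manner of the Zames-Falb multipliers used in [8]. A related functional whose critical points are two-cycles appears in [9]. The passage from vanishing errors to invariant limit sets is standard [1].

Section 2 sets up the iterations, and Section 3 constructs the example. We prove non-convergence in Section 4 and the matching convergence result in Section 5, and summarize in Section 6.

## 2 Sampling-Controlled Iterations: An Overview

Fix $0<\mu<\Lambda$ and $a>0$. Let $\mathcal C(\mu,\Lambda)$ be the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $\Lambda$-Lipschitz gradient. Equivalently, $f$ is $C^1$ and
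$$\mu|x-y|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le\Lambda|x-y|^2 .$$
Write $x^*$ for the minimizer, and put
$$\omega=1-a\mu,\qquad \rho=\omega(a\Lambda-1).$$
The deterministic iteration is
$$x_{n+1}=T(x_n),\qquad T(x)=x-a\nabla f(x).\tag{1}$$
Replacing the gradient by an estimate $G_n$ gives
$$X_{n+1}=X_n-aG_n=T(X_n)+U_n.\tag{2}$$
We consider two estimates.

- *Direct estimates.* $G_n$ is the mean of $L_n$ fresh, independent, unbiased samples of $\nabla f(X_n)$.

- *Divided differences.* The $j$th coordinate of $G_n$ is $[\bar Z(X_n+c_n\mathbf e_j)-\bar Z(X_n)]/c_n$. Each of the $2d$ means $\bar Z$ uses its own $L_n$ fresh, independent, unbiased samples of $f$. The bias of each coordinate is at most $\Lambda c_n/2$.

By *Gaussian noise* we mean that all scalar sample errors are independent $N(0,\sigma^2)$, with $\sigma>0$. In that case
$$U_n=s_n\eta_n,\qquad \eta_n=\xi_n+b_n(X_n),\tag{3}$$
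where the $\xi_n$ are independent standard Gaussian vectors. For direct estimates, $s_n=a\sigma/\sqrt{L_n}$ and $b_n=0$. For divided differences,
$$s_n=a\sigma\sqrt{\frac{2}{L_nc_n^2}},\qquad |b_n|\le\frac\Lambda\sigma\sqrt{\frac{d\,L_nc_n^4}{8}} .$$
Thus $b_n$ is bounded when $c_n=O(L_n^{-1/4})$. This includes the usual width, which balances bias against variance.

## 3 A Convergent Iteration That Is Not Stable

Suppose that $\rho>1$, so that $0<\omega<1$ and $a\Lambda>2$.

The example has two parts. In a plane, some orbits oscillate across a wedge and grow, until a cap on the gradient drops them into the wedge, where they contract. Fast sampling could keep a noisy orbit inside that wedge, and a third coordinate is there to prevent this. It decays more slowly, and once it dominates it sets the planar coordinate exactly to zero. The next planar position is then decided by the estimation error, however small that error is.

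### 3.1 The objective function

Choose $0<u<\omega$ and $1<\beta<a\Lambda-1$ with $\lambda=\sqrt{u\beta}>1$. Put
$$t_*=\arctan\sqrt{u/\beta},\qquad \alpha=\pi/4-t_*,\qquad v=u+2\epsilon .$$
Here $\epsilon>0$ is sufficiently small in terms of $u,\beta,a,\mu,\Lambda$. In particular, $v+2\epsilon\le\omega$ and $\beta+2\epsilon\le a\Lambda-1$.

Write points of $\mathbb R^3$ as $x=(p,z)\in\mathbb C\times\mathbb R$, and let $\varphi(p)=|\arg p|\in[0,\pi]$. Let $K$ be the closed wedge $\{\varphi\le\alpha\}\cup\{0\}$. Let $P$ be the nearest-point projection onto $K$, so that $Qp=p-Pp$ is the projection onto the polar cone. Define
$$F(r,z)=\int_0^r\min\{ut,\ v(t-\epsilon|z|)_+\}\,dt,\qquad H(q)=\int_0^q\min\{t,1\}\,dt,$$
and define $f$ by
$$af(p,z)=\tfrac12|p|^2+\tfrac{1-v}2z^2-F(|Pp|,z)+\beta H(|Qp|).\tag{4}$$

The functions $|Pp|$ and $|Qp|$ are distances to convex sets. They are convex, with gradients $Pp/|Pp|$ and $Qp/|Qp|$ wherever they are nonzero. Hence $f$ is $C^1$, and $T(p,z)=(\hat p,\hat z)$ is given by
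$$\hat p=u'Pp-\beta'Qp,\qquad \hat z=vz+F_z(r,z).\tag{5}$$
Here $r=|Pp|$, the term $u'Pp$ is zero if $r=0$, and
$$u'=\frac{F_r(r,z)}r\in[0,u],\qquad \beta'=\frac{\beta}{\max\{1,|Qp|\}},$$
$$F_z=-v\epsilon\,\mathrm{sgn}(z)\big(\min\{r,v|z|/2\}-\epsilon|z|\big)_+ .$$
These formulas give
$$u'=u\ \text{ if } r\ge|z|/2,\qquad u'=0\ \text{ if } r\le\epsilon|z|,\qquad \beta'=\beta\ \text{ if }|p|\le1,\tag{6}$$
$$(u+\epsilon)|z|\le|\hat z|\le v|z|.\tag{7}$$

For fixed $z$, the maps $p\mapsto u'Pp$ and $p\mapsto\beta'Qp$ are gradients of convex functions, with Lipschitz constants $v$ and $\beta$. Moreover, $\hat p$ is $\epsilon$-Lipschitz in $z$, and $F_z$ is $\epsilon$-Lipschitz in each of $r$ and $z$. Therefore
$$-(\beta+2\epsilon)|x-y|^2\le\langle Tx-Ty,x-y\rangle\le(v+2\epsilon)|x-y|^2 .$$
So $f\in\mathcal C(\mu,\Lambda)$, with $x^*=0$. We also have
$$|Tx|\le v|x|+\beta,\qquad af(x)\le\tfrac12|x|^2+\beta|x|.\tag{8}$$

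### 3.2 One step

The map $p\mapsto\hat p$ commutes with complex conjugation, so there are three cases.

- If $p\in K$, then $\hat p=u'p\in K$.
- If $\varphi(p)\ge\alpha+\pi/2$, then $\hat p=-\beta'p$.
- If $\arg p=\alpha+t$ with $0<t<\pi/2$, then, with $q=|Qp|$,
$$p=e^{i\alpha}(r+iq),\qquad \hat p=e^{i\alpha}(u'r-i\beta'q).\tag{9}$$

In every case $\hat p=0$ or $\varphi(\hat p)\le\pi/2-\alpha$. In particular, $\operatorname{Re}\hat p\ge0$.

Let $\ell(p)=|\operatorname{Im}p|-|\operatorname{Re}p|$. The source of the instability is the inequality
$$\ell(\hat p)\ge\lambda\,\ell(p)\qquad\text{whenever }|p|\le1\text{ and }\ell(p)\ge0,\tag{10}$$
which holds for every $z$.

In the first case the hypothesis forces $p=0$. In the second, (10) follows from $\beta>\lambda$. In the third, put $k_\pm=\cos\alpha\pm\sin\alpha$. Then $k_-/k_+=\tan t_*$, so $\beta k_-=\lambda k_+$ and $uk_+=\lambda k_-$. Consequently
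$$\ell(\hat p)\ge\beta qk_--u'rk_+\ge\lambda(qk_+-rk_-)=\lambda(\operatorname{Im}p-\operatorname{Re}p)\ge\lambda\ell(p).$$

### 3.3 Convergence of the deterministic iteration

We first study the planar map $Sp=uPp-\beta'Qp$, which is the restriction of $T$ to $z=0$. Suppose that $\varphi(p)=\alpha+t$ with $0<t<\pi/2$, and that $Sp\notin K$. By (9), $\varphi(Sp)=\alpha+t^+$, where
$$t^+=\arctan\Big(\frac{\beta'}u\tan t\Big)-2\alpha\ \le\ \Gamma(t):=\arctan\Big(\frac\beta u\tan t\Big)-2\alpha.\tag{11}$$
Differentiation shows that $\Gamma(t)-t$ has its unique maximum on $[0,\pi/2)$ at $t_*$. The maximum is $\pi/2-2t_*-2\alpha=0$. Since $\Gamma(0)<0$, there is also a $t_0>0$ such that
$$Sp\in K\qquad\text{whenever }\varphi(p)\le\alpha+t_0.\tag{12}$$

Consider an $S$-orbit $(p_k)$ with $\alpha<\varphi(p_0)\le\pi/2-\alpha$, and put $t_k=\varphi(p_k)-\alpha$.

*The orbit enters $K$.* Otherwise, by (11), $t_k$ decreases to a limit $t_\infty\le\Gamma(t_\infty)$, which must be $t_*$. Equation (11) then forces $\beta'_k\to\beta$. Hence
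$$|p_{k+1}|^2/|p_k|^2=u^2\cos^2t_k+(\beta_k')^2\sin^2t_k\longrightarrow u\beta>1 .$$
This is impossible, because the orbit is bounded by (8).

*Before it enters $K$, the orbit satisfies*
$$|p_k|\ge\gamma_0\min\{1,|p_0|\},\tag{13}$$
*where $\gamma_0>0$ depends only on $u$ and $\beta$.* Choose $0<t'<t_*$ with $u^2\cos^2t'+\beta^2\sin^2t'\ge1$. At each step, either $\beta'=\beta$ or $|p_{k+1}|\ge\beta>1$. So a step with $t_k\ge t'$ does not decrease $\min\{1,|p_k|\}$, and any other step multiplies this quantity by at least $u$. The number of other steps is bounded, since $t_k$ never increases and $t-\Gamma(t)$ has a positive minimum on $[0,t']$. This proves (13).

Now let $(p_n,z_n)$ be any orbit of $T$. By (7), $|z_n|\le v^n|z_0|$. If some $p_n$ lies in $K$, the planar coordinate stays there and is multiplied by at most $u$ at each step.

Suppose instead that no $p_n$ lies in $K$. Then $|Pp_n|\ge|p_n|\sin2\alpha$ for $n\ge1$. If
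$$\gamma_0\sin(2\alpha)\min\{1,|p_n|\}\ge|z_n|$$
held for some $n\ge1$, then (6), (7) and (13) would give $p_{n+k}=S^kp_n$ for all $k$, by induction. The orbit would then enter $K$. So this inequality always fails, and $p_n=O(v^n)$.

Thus **every orbit of $T$ satisfies $|x_n|=O(v^n)$**, with a constant that depends on the starting point.

## 4 Non-Convergence

We now run (2) and (3) on the objective (4), under the following assumptions.

- *N1. Monotone noise level.* The numbers $s_n>0$ are nonincreasing.

- *N2. Bounded relative bias.* There is a $B<\infty$ with $|b_n(x)|\le B$ for all $n$ and $x$.

Write $X_n=(p_n,z_n)$ and $T(X_n)=(\hat p_n,\hat z_n)$, and let $\mathcal H_n$ be the history through $X_n$. We will show that the event
$$\mathcal E=\{|p_n|\le1\text{ for all large }n\}$$
has probability zero.

Fix $1<\lambda_1<\lambda_2<\lambda$ and put $\theta=(1+\epsilon/u)^{1/4}$. For small $\epsilon$ we have $\theta<\lambda_1$. Constants $C$ may depend on the parameters of $f$. They do not depend on the time, the state, the sequence $(s_n)$ or the small number $\delta$ used below.

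We use two tools.

*Steering.* Fix $\delta>0$ and $A<\infty$. Let $n\le m\le N$, where $m$ and $N$ are determined by $\mathcal H_n$. Let $w$, the *kick*, be determined by $\mathcal H_m$, with $|w|\le A$. Then the event
$$|\eta_k-w\mathbf 1_{\{k=m\}}|\le\delta\,\theta^{\min\{|k-m|,|k-N|\}}\qquad\text{for all }k\ge n\tag{14}$$
has conditional probability, given $\mathcal H_n$, at least a positive constant depending only on $\delta,A,B,\theta$.

Indeed, given the past, a constraint with exponent $j$ holds with probability at least some $\kappa_j>0$. By Markov's inequality we may take $1-\kappa_j=O(\theta^{-j})$. Each exponent occurs at most four times, and $\prod_j\kappa_j^4>0$.

*Recurrence.* Let $A_n,B_n\in\mathcal H_n$, and suppose that $\Pr[\bigcup_{k\ge n}B_k\mid\mathcal H_n]$ is at least a fixed positive constant on $A_n$. Then, almost surely, if $A_n$ occurs infinitely often, so does $B_n$. This follows from Lévy's zero-one law [4], since these conditional probabilities converge to the indicator of $\{B_n\text{ infinitely often}\}$.

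In Steps 1 to 3, each assertion holds almost surely on $\mathcal E$.

**Step 1: $\ell(\hat p_n)/s_n\to-\infty$.**

Fix a positive integer $A_0$, and suppose that $\ell(\hat p_n)\ge-A_0s_n$. Use (14) with $m=N=n$ and $w=(\pm(A_0+2)i,0)$, where the sign is that of $\operatorname{Im}\hat p_n$. (The sign of zero may be chosen arbitrarily.)

Since $\ell$ is 2-Lipschitz, $\ell(p_{n+1})\ge(2-2\delta)s_n$. While $|p_k|\le1$ and $\ell(p_k)\ge0$, inequality (10) and N1 give
$$\ell(p_{k+1})\ge\lambda\ell(p_k)-2\delta s_n\theta^{k-n}.$$
Because $\theta<\lambda$, a small $\delta$ ensures that $\ell(p_k)\ge s_n\lambda^{k-n-1}$ until $|p_k|>1$. So $|p_k|>1$ for some $k>n$.

By recurrence, $\ell(\hat p_n)\ge-A_0s_n$ holds only finitely often on $\mathcal E$. This is true for every $A_0$.

**Step 2: for all large $n$, $|Pp_n|>\epsilon|z_n|$ and $\varphi(p_n)<\pi/4$.**

By (10) and Step 1, $\ell(p_n)\ge0$ holds only finitely often. The conditional Borel-Cantelli lemma [4] states that adapted events occur finitely often exactly when their one-step conditional probabilities have a finite sum, up to a null set. Hence
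$$\sum_n\Pr[\ell(p_{n+1})\ge0\mid\mathcal H_n]<\infty .$$

Given $\mathcal H_n$, the two variables $\operatorname{Re}p_{n+1}\pm\operatorname{Im}p_{n+1}$ are independent Gaussians. Their means are positive for large $n$, by Step 1, N2 and $\operatorname{Re}\hat p_n\ge0$. They are therefore less likely to be both negative than to have opposite signs, and opposite signs imply $\ell(p_{n+1})\ge0$. A second use of the lemma shows that both are eventually positive. That is, $\varphi(p_n)<\pi/4$.

If $|Pp_n|\le\epsilon|z_n|$ at such a time, then $u'=0$. So $\hat p_n=0$ or $\varphi(\hat p_n)=\pi/2-\alpha$. In either case $\ell(\hat p_n)\ge0$, which Step 1 excludes for large $n$.

**Step 3: for all large $n$, $\hat p_n\notin K$.**

By Step 1, $|\hat p_n|>s_n$ eventually. By Step 2, $|p_k|\le\epsilon|z_k|$ holds only finitely often. By recurrence, it is enough to prove the following claim.

> If $\hat p_n\in K$ and $|\hat p_n|>s_n$, then an event of the form (14), with fixed $\delta$ and $A=2$, forces $|p_k|\le\epsilon|z_k|$ for some $k>n$.

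The idea is to kick $z$ at the time when a kick will overtake $p$ soonest. Put $r_k=u^{k-n}|\hat p_n|$. Let $N$ be the first $k\ge n$ for which
$$r_k\le\max_{n\le j\le k}s_j(u\theta^2)^{k-j},$$
and let $m$ attain the maximum when $k=N$. Then $n<N<\infty$. The choice of $m$ and the minimality of $N$ give
$$s_k\le s_m(u\theta^2)^{k-m}\quad(m\le k\le N),\qquad s_k<r_k\theta^{-2(N-1-k)}\quad(n\le k<N).\tag{15}$$

Let $\tau$ be the first $k>n$ with $|z_k|\ge r_{k-1}$. If $\tau>m$, take $w=(0,\pm2)$, with the sign of $\hat z_m$. Otherwise take $w=0$. Fix an integer $J$ with $2\theta^{-4J}\le\epsilon/2$. On the event (14), N1 and (15) give
$$|U_k-s_kw\mathbf 1_{\{k=m\}}|\le C\delta\,r_k\theta^{k-N}\qquad(n\le k\le N+J).\tag{16}$$

*First, $\tau\le N+1$.* This is clear if $\tau\le m$. Otherwise $|z_{m+1}|\ge(2-\delta)s_m$. By (7), (14) and (15),
$$|z_{k+1}|\ge u\theta^4|z_k|-\delta s_m(u\theta^3)^{k-m}\qquad(m<k\le N).$$
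For small $\delta$ it follows that $|z_{N+1}|\ge s_m(u\theta^4)^{N-m}\ge r_N$.

*Second, for $n\le k<\tau$,*
$$\hat p_k\in K,\qquad |\hat p_k-u^{k-n}\hat p_n|\le r_k/4.\tag{17}$$
Suppose that this holds up to $k$, and that $k+1<\tau$. The kick has no planar part. So, for small $\delta$, (16) gives
$$|Pp_{k+1}|\ge r_k/2\ge|z_{k+1}|/2,\qquad\varphi(p_{k+1})\le\alpha+t_0 .$$
By (6) and (12), $\hat p_{k+1}=Sp_{k+1}\in K$. Since $S$ is Lipschitz and $S\hat p_k=u\hat p_k$,
$$|\hat p_{k+1}-u\hat p_k|\le C\delta\,r_{k+1}\theta^{k-N}.$$
The relative errors add up to at most $C\delta\sum_{j\ge0}\theta^{-j}$, which is at most $1/4$ for small $\delta$. This proves (17).

*Finally,* compare the process with the exact orbit of $Y=(\hat p_{\tau-1},z_\tau)$. The planar part of $Y$ lies in $K$ and has modulus at most $2|z_\tau|$. By (5) and (7), $T^JY=(p',z')$ satisfies
$$|p'|\le\tfrac\epsilon2|z'|,\qquad |z'|\ge u^J|z_\tau| .$$
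No kick occurs at or after time $\tau$. So, by (16), the quantities $|X_\tau-Y|$ and $|U_\tau|,\dots,|U_{\tau+J-1}|$ are at most $C\delta|z_\tau|$. Since $T$ is Lipschitz,
$$|X_{\tau+J}-T^JY|\le C\delta|z_\tau| .$$
For small $\delta$ this gives $|p_{\tau+J}|\le\epsilon|z_{\tau+J}|$, which proves the claim.

**Step 4: the remaining region cannot hold the process.**

By Steps 2 and 3, almost surely on $\mathcal E$ the process eventually stays in
$$\Omega=\{(p,z):\ |p|\le1,\ \ \alpha<\varphi(p)<\pi/4,\ \ |Pp|>\epsilon|z|,\ \ \hat p\notin K\}.$$

Fold the plane by $p^\sharp=\operatorname{Re}p+i|\operatorname{Im}p|$. Let $R$ be the real-linear map
$$e^{i\alpha}(r+iq)\longmapsto e^{-i\alpha}(ur+i\beta q).$$
On $\Omega$, the points $p$ and $\hat p$ lie on opposite sides of the real axis, so (9) gives
$$\hat p^\sharp=Rp^\sharp+e^{-i\alpha}\min\{0,\ 2\epsilon r-v\epsilon|z|\}.\tag{18}$$
The map $R$ has determinant $\lambda^2$ and trace $(u+\beta)\cos2\alpha=2\lambda$. Both of its eigenvalues equal $\lambda$. Hence there is a norm on the plane, independent of $\epsilon$, with $\|Rp\|\ge\lambda_2\|p\|$.

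For $x=(p,z)$ and $\tilde x=(\tilde p,\tilde z)$, put
$$D(x,\tilde x)=\|p^\sharp-\tilde p^\sharp\|-|z-\tilde z| .$$
The last term of (18) and the function $F_z$ are both $O(\epsilon)$-Lipschitz in $(p^\sharp,z)$. So, for small $\epsilon$ and $x,\tilde x\in\Omega$,
$$D(Tx,T\tilde x)\ge(\lambda_2-O(\epsilon))\|p^\sharp-\tilde p^\sharp\|-(v+O(\epsilon))|z-\tilde z|\ge\lambda_1D(x,\tilde x).$$

Fix a time $n$ and a value of $X_n$. Take any two continuations that satisfy (14) with $m=N=n$, one with $w=0$ and the other with $w=(1,0)$. Let $D_k$ be the value of $D$ on this pair at time $k$. Folding preserves real parts, so $D_{n+1}\ge s_n/C$ for small $\delta$.

If both paths stayed in $\Omega$ at all times after $n$, we would have
$$D_{k+1}\ge\lambda_1D_k-C\delta s_n\theta^{k-n}.$$
For small $\delta$ this forces $D_k\to\infty$. But $D$ is bounded above on $\Omega\times\Omega$.

Hence, for at least one of the two kicks, every continuation that satisfies (14) leaves $\Omega$. By steering and the Markov property, the conditional probability of a later visit outside $\Omega$ is bounded below at every time and state. By recurrence, $X_n\notin\Omega$ infinitely often, almost surely. Therefore $\Pr[\mathcal E]=0$.

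For $d>3$, add $\frac\mu2|y|^2$ in the extra variables $y$. These variables contract by the factor $\omega$ under (1), and they do not affect the law of the first three coordinates under (2). We have proved the following.

**Theorem 1.** *Let $d\ge3$ and $(1-a\mu)(a\Lambda-1)>1$. There is an $f\in\mathcal C(\mu,\Lambda)$ with these two properties.*

1. *Every orbit of the deterministic iteration (1) satisfies $|x_n-x^*|=O((1-a\mu)^n)$, with a constant depending on the starting point.*

2. *Under Gaussian noise, from every starting point, the iteration (2) almost surely has $|X_n-x^*|>1$ infinitely often. This holds for direct estimates with any nondecreasing $L_n$. It holds for divided differences whenever $L_nc_n^2$ is nondecreasing and $\sup_nL_nc_n^4<\infty$.*

For instance, $\mu=1$, $\Lambda=6$ and $a=7/12$ give $\rho=25/24$. The failure is not an escape to infinity. If $s_n^2\log n\to0$, then $U_n\to0$ almost surely, and (8) keeps the iterates bounded.

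## 5 Convergence

We now show that the threshold in Theorem 1 cannot be lowered. Let $f\in\mathcal C(\mu,\Lambda)$, in any dimension, and assume the following.

- *A1. Deterministic convergence.* Every orbit of (1) converges to $x^*$. No rate or uniformity is required.

- *A2. Uniform exponential moments.* There are $\nu,\zeta_0>0$ such that every scalar sample error $W$, at every point, satisfies $E\,e^{\zeta W}\le e^{\nu\zeta^2/2}$ for $|\zeta|\le\zeta_0$.

- *A3. Sampling rate.* For direct estimates, $L_n/\log n\to\infty$. For divided differences, $c_n\to0$ and $L_nc_n^2/\log n\to\infty$.

Normalize so that $x^*=0$ and $f(0)=0$. If $a\mu\ge2$, then $\langle Tx,x\rangle\le-|x|^2$, which contradicts A1. So $|\omega|<1$.

### 5.1 Reduction to two-sided orbits

By Chernoff's bound, a mean of $L$ samples has error exceeding $t\le\nu\zeta_0$ with probability at most $2e^{-Lt^2/(2\nu)}$. Take $t=\delta$ for direct estimates and $t=\delta c_n$ for divided differences. By A3 these probabilities are summable for every small $\delta>0$. The bias also tends to zero, so $U_n\to0$ almost surely.

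If $(X_n)$ is bounded and $U_n\to0$, a diagonal argument places each limit point of $(X_n)$ on a bounded *two-sided orbit*. By this we mean a bounded sequence $(x_n)_{n\in\mathbb Z}$ with $x_{n+1}=Tx_n$. It suffices to show that every such orbit is identically zero.

Let $y$ be a limit point of such an orbit as $n\to-\infty$. Since $T^ky\to0$ and $T$ is continuous, we obtain:

> $(*)$ A bounded two-sided orbit has arbitrarily long runs, arbitrarily far in the past, in every neighborhood of $0$.

### 5.2 A Lyapunov function

Put $\Phi(x)=af(x)-\frac{a\mu}2|x|^2$, so that $Tx=\omega x-\nabla\Phi(x)$. The function $\Phi$ is convex, has minimum $\Phi(0)=0$, and has an $a(\Lambda-\mu)$-Lipschitz gradient. Its convex conjugate $\Phi^*$ is therefore nonnegative, zero at $0$, and strongly convex with modulus $1/(a(\Lambda-\mu))$. It may take the value $+\infty$.

For $(h,h')\in\mathbb R^d\times\mathbb R^d$, define
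$$x=-\frac{\omega h+h'}{1-\omega^2},\qquad g=\nabla\Phi(x),\qquad h''=\omega^2h+(1-\omega^2)g.\tag{19}$$
The point attached in the same way to $(h',h'')$ is $\omega x-g=Tx$. So the recursion $(h,h')\mapsto(h',h'')$ reproduces (1). Let
$$V(h,h')=\Phi^*(h)+\Phi^*(h')+\frac{\omega|h|^2+\omega|h'|^2+2\langle h,h'\rangle}{2(1-\omega^2)} .$$

Suppose that $V(h,h')<\infty$, and that $\Phi^*$ is $\gamma$-strongly convex on a convex set containing $h$ and $g$. Since $x\in\partial\Phi^*(g)$,
$$\Phi^*(h'')\le\omega^2\Phi^*(h)+(1-\omega^2)\Phi^*(g)-\tfrac\gamma2\omega^2(1-\omega^2)|g-h|^2,$$
$$\Phi^*(g)\le\Phi^*(h)+\langle x,g-h\rangle-\tfrac\gamma2|g-h|^2 .$$
Put $\Delta=h''-h=(1-\omega^2)(g-h)$. The two inequalities combine to give
$$\Phi^*(h'')-\Phi^*(h)\le\langle x,\Delta\rangle-\frac{\gamma(1+\omega^2)}{2(1-\omega^2)}|\Delta|^2 .$$
The quadratic part of $V$ changes by exactly $-\langle x,\Delta\rangle+\omega|\Delta|^2/(2(1-\omega^2))$. Hence
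$$V(h',h'')-V(h,h')\le-\frac{\gamma(1+\omega^2)-\omega}{2(1-\omega^2)}\,|\Delta|^2.\tag{20}$$

Next, *the only possible minimizer of $V$ is $(0,0)$.* At a minimizer, the optimality conditions are $x\in\partial\Phi^*(h)$ and $x'\in\partial\Phi^*(h')$, where $x'=-(\omega h'+h)/(1-\omega^2)$. Thus $h=\nabla\Phi(x)$ and $h'=\nabla\Phi(x')$. It follows that $Tx=\omega x-h=x'$, and likewise $Tx'=x$. By A1, $x=x'=0$, and so $h=h'=0$.

### 5.3 The case $\rho\le1$

Take $\gamma=1/(a(\Lambda-\mu))$. Then $\gamma(1+\omega^2)-\omega=\gamma(1-\rho)\ge0$, so $V$ never increases.

Along any orbit of (19), A1 gives $x\to0$. Hence $g\to0$ and $h\to0$. Since $\Phi^*\ge0$, the limit of $V$ along the orbit is nonnegative. Therefore $V\ge0$ everywhere. Any zero of $V$ is then a minimizer, so $V$ vanishes only at $(0,0)$.

Given a bounded two-sided orbit, put
$$g_n=\nabla\Phi(x_n),\qquad h_n=(1-\omega^2)\sum_{k\ge0}\omega^{2k}g_{n-2k}.$$
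Boundedness gives $x_n=-\sum_{j\ge0}\omega^jg_{n-1-j}$. So $(h,h',h'')=(h_{n-2},h_{n-1},h_n)$ satisfies (19) with $x=x_n$. By convexity and lower semicontinuity,
$$\Phi^*(h_n)\le(1-\omega^2)\sum_{k\ge0}\omega^{2k}\Phi^*(g_{n-2k}).$$
Here $\Phi^*(g_j)=\langle g_j,x_j\rangle-\Phi(x_j)$ is bounded in $j$, and it is small when $x_j$ is small. By $(*)$,
$$\liminf_{n\to-\infty}V(h_{n-1},h_n)\le0 .$$
Since $V$ never increases, $V(h_{n-1},h_n)\le0$ for all $n$. Hence $h_n=0$ and $x_n=0$ for all $n$.

### 5.4 The case of a smooth optimum

Now allow any $\rho$, but suppose that $f$ is $C^2$ near $0$ and that $\limsup_{|x|\to\infty}f(x)/|x|^2<1/a$.

After decreasing $\mu$, we may assume that $0<\omega<1$ and that $\Phi$ is strongly convex. Then $\Phi^*$ is finite everywhere and $C^2$ near $0$.

The growth condition gives $\Phi(x)\le\frac k2|x|^2+C$ for some $0<k<1+\omega$. Hence $\Phi^*(h)\ge|h|^2/(2k)-C$. The quadratic part of $V$ is at least $-(|h|^2+|h'|^2)/(2(1+\omega))$. So $V$ is coercive and attains its minimum. By Section 5.2, $V>0$ away from $(0,0)$. In particular,
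$$0\le V(h,-h)=\Phi^*(h)+\Phi^*(-h)-\frac{|h|^2}{1+\omega},$$
and so $\nabla^2\Phi^*(0)\succeq I/(1+\omega)$.

Since $1/(1+\omega)>\omega/(1+\omega^2)$, inequality (20) applies near the origin with $\gamma=\omega/(1+\omega^2)$. Thus $V$ is continuous, positive definite and locally nonincreasing. The origin is therefore Lyapunov stable for (19).

Starting (19) from $(0,-(1-\omega^2)x)$ shows that $0$ is Lyapunov stable for $T$. By $(*)$, every bounded two-sided orbit is again zero. This completes the proof of the following.

**Theorem 2.** *Let $f\in\mathcal C(\mu,\Lambda)$, in any dimension, and assume A1–A3. Suppose that either*

1. *$(1-a\mu)(a\Lambda-1)\le1$, or*
2. *$f$ is $C^2$ near $x^*$ and $\limsup_{|x|\to\infty}f(x)/|x|^2<1/a$.*

*Then $X_n\to x^*$ almost surely on the event that the iterates (2) are bounded.*

Boundedness of the iterates is also assumed in [16]. By (8), our example satisfies the growth condition in case 2, so the $C^2$ hypothesis there cannot be removed.

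## 6 Summary

We asked whether sampling control inherits convergence from a deterministic gradient iteration that converges from every starting point. For strongly convex objectives with Lipschitz gradient in dimension at least three, there are two regimes. When $\rho\le1$, the logarithmic sampling condition suffices for bounded iterates and noise with uniform exponential moments. When $\rho>1$, no growth rate suffices. The largest value of $\rho$ over all stepsizes is $(\Lambda-\mu)^2/(4\mu\Lambda)$. The first regime therefore covers every stepsize exactly when $\Lambda/\mu\le3+2\sqrt2$.

Two cases remain open. We have not determined whether a two-dimensional objective can defeat arbitrarily fast sampling. Theorem 1 also does not cover divided differences with $L_nc_n^4$ unbounded, where the smoothing caused by a wide difference may change the dynamics.
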